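# A Short Proof of the Dense Schedule Limit for Annealed Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed, Bouchard-Côté, Chern and Doucet showed that, under an idealised performance model, an annealed sequential Monte Carlo sampler with $N$ particles and $T$ steps estimates a normalising constant with relative variance asymptotic to $E(\varphi)/(NT)$. Here $E(\varphi)$ is the kinetic energy of the annealing schedule, and its minimum is the squared global barrier. We give a short, self-contained proof of this theorem. An orthogonality argument reduces the relative variance to a sum of one-step variances, and dominated convergence identifies the limit of that sum. The argument needs no effective resample size, third-order calculus of measures or Taylor remainder estimates. It uses less smoothness than the original and also covers adaptive resampling.

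## 1 Introduction

Annealed importance sampling (AIS) (Neal, 2001) and sequential Monte Carlo (SMC) samplers (Del Moral et al., 2006) estimate the normalising constant $Z$ of a target by moving $N$ weighted particles through $T$ distributions. In annealed SMC (ASMC), these distributions lie on a path $(\pi_\beta)_{\beta\in[0,1]}$, at the points $\beta_t=\varphi(t/T)$. The central theoretical result of Syed et al. (2024, Theorem 3) is that the estimator $\hat Z$ satisfies

$$
\lim_{T\to\infty}T\operatorname{Var}[\hat Z/Z]=\frac{E(\varphi)}{N}\ge\frac{\Lambda^2}{N},
$$

uniformly over deterministic resampling times. Equality holds for exactly one schedule generator $\varphi^*$, which is twice differentiable.

Their proof has four stages. It first expresses the variance through an effective resample size, constructed by convexity. It then develops a Leibniz calculus for measure-valued derivatives. That calculus shows that a Rényi divergence is three times continuously differentiable, and two cancellation identities give its Taylor coefficients. Finally, three error terms are bounded to pass from a sum to an integral.

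We replace these stages with two observations. In Section 3, resampling acts on the weights by averaging them, which preserves their sum and cannot increase their sum of squares. This gives variance bounds that do not involve the resampling times. In Section 4, we centre and rescale the incremental weight $G$ *before* integrating. The function $T(G-1)$ converges pointwise and is dominated, so its variance converges. The limit is thus obtained without differentiating any measure. A single derivative is needed afterwards, for the smoothness of $\varphi^*$.

The energy functional and its constant-speed minimiser appear in Gelman and Meng (1998). Related limits under perfect transitions are due to Grosse et al. (2013), Kiwaki (2015) and Chehab et al. (2023), while Patel et al. (2026) treat AIS with imperfectly mixing invariant kernels. Those results concern estimates of $\log Z$. For general forward and backward kernels with arbitrary resampling times, the only earlier proof we know is that of Syed et al.

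Our tools are classical, and we prove the versions we use. Martingale decompositions of $\hat Z$ are standard (Del Moral, 2004), and Whiteley et al. (2016) treat resampling as an averaging of weights. Dominated convergence of a difference quotient is a textbook route from the $\chi^2$-divergence to Fisher information (Polyanskiy and Wu, 2025). Our contribution is to show that these tools suffice for the whole theorem. We do not reprove the separate cubic remainder estimate of Syed et al. (their Theorem 2), which our argument does not need.

## 2 Annealed SMC samplers

### 2.1 Algorithm

Let $\pi_\beta=\gamma_\beta/Z_\beta$ be probability distributions on $\mathcal X$, with $Z_0=1$ and $Z_1=Z$. Given forward kernels $M_{\beta,\beta'}$ and backward kernels $L_{\beta',\beta}$, the *incremental weight* is the Radon–Nikodym derivative

$$
G_{\beta,\beta'}(x,x')=\frac{\pi_{\beta'}(\mathrm dx')L_{\beta',\beta}(x',\mathrm dx)}{\pi_\beta(\mathrm dx)M_{\beta,\beta'}(x,\mathrm dx')},
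$$

which is assumed to exist. We write $\mathbb E_{\beta,\beta'}$ and $\operatorname{Var}_{\beta,\beta'}$ for the mean and variance under $\pi_\beta\otimes M_{\beta,\beta'}$. In particular, $\mathbb E_{\beta,\beta'}[G_{\beta,\beta'}]=1$.

Fix a schedule $0=\beta_0<\dots<\beta_T=1$. The sampler starts from $N$ draws from $\pi_0$, each with weight one. At step $t$, particle $n$ moves according to $M_{\beta_{t-1},\beta_t}$. Its weight is multiplied by $(Z_{\beta_t}/Z_{\beta_{t-1}})G^n_t$, where $G^n_t$ is $G_{\beta_{t-1},\beta_t}$ evaluated at the old and new positions. At times $\tau_1<\dots<\tau_R=T$, the particles are resampled and their weights reset to one.

We call the resampling times *admissible* if the event that $t$ is a resampling time is determined by $(G^n_s)_{s\le t,\,n\le N}$. This includes all deterministic times and the usual adaptive rule based on the effective sample size.

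### 2.2 Estimator

The estimator $\hat Z$ is the product of the average weights recorded just before each resampling. With $\tau_0=0$,

$$
\frac{\hat Z}{Z}=\prod_{r=1}^R\left(\frac1N\sum_{n=1}^N\ \prod_{\tau_{r-1}<t\le\tau_r}G^n_t\right). \tag{1}
$$

## 3 Variance bounds for a finite schedule

### 3.1 Performance model

**Assumption 1 (Performance model).** The variables $G^n_t$, for $n\le N$ and $t\le T$, are independent. Each has the law of $G_{\beta_{t-1},\beta_t}$ under $\pi_{\beta_{t-1}}\otimes M_{\beta_{t-1},\beta_t}$, and this law has finite variance.

This is the model of Assumptions 1–4 of Syed et al. They list independence over time and over particles separately, but use it jointly: their proof takes the inner products in (1) to be independent over $n$, and the outer factors to be independent over $r$. Appendix A.2 shows that their theorem also follows if one assumes only the independence that they use.

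### 3.2 Non-asymptotic variance bounds

Define the one-step variances and their sum by

$$
v_t=\operatorname{Var}_{\beta_{t-1},\beta_t}[G_{\beta_{t-1},\beta_t}],\qquad S_T=\sum_{t=1}^Tv_t.
$$

**Proposition 1.** *Under Assumption 1, for all admissible resampling times,*

$$
\frac{S_T}{N}\le\operatorname{Var}\left[\frac{\hat Z}{Z}\right]\le\frac{S_T\,e^{S_T}}{N}. \tag{2}
$$

The proof is in Appendix A.1. The ratio of the two bounds tends to one as $S_T\to0$, so it remains to find the limit of $TS_T$.

## 4 The dense schedule limit

### 4.1 Regularity assumptions

Let $\mathcal F_0\supset\mathcal F_1$ be vector spaces of measurable functions on $\mathcal X\times\mathcal X$ that contain the constants. Both are closed under domination: if $f$ is measurable and $|f|\le|h|$ for some $h\in\mathcal F_i$, then $f\in\mathcal F_i$. We write $\nu[f]$ for $\int f\,\mathrm d\nu$.

**Assumption 2 (Regular expectations).** For $f\in\mathcal F_0$, the map $(\beta,\beta')\mapsto\mathbb E_{\beta,\beta'}[f]$ is finite and continuous. For $f\in\mathcal F_1$, it is continuously differentiable. At each point, each first partial derivative has the form $\nu[f]$, where the signed measure $\nu$ does not depend on $f$ and integrates every element of $\mathcal F_1$.

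**Assumption 3 (Regular weights).** For all $x,x'$, the weight $G_{\beta,\beta'}(x,x')$ is positive and $C^2$ in $(\beta,\beta')$. The pointwise envelopes

$$
\bar G=\sup_{\beta,\beta'}G_{\beta,\beta'},\qquad \bar U_j=\max_{i+i'=j}\,\sup_{\beta,\beta'}\left|\partial_\beta^{i}\partial_{\beta'}^{i'}\log G_{\beta,\beta'}\right|
$$

satisfy $(1+\bar G)^2\bar U_1^2\in\mathcal F_1$ and $\bar U_1\bar U_2\in\mathcal F_0$.

**Assumption 4 (Non-degeneracy).** For every $\beta$, we have $G_{\beta,\beta}\equiv1$ and

$$
\delta(\beta):=\operatorname{Var}_{\beta,\beta}[\dot G_\beta]>0,\qquad\text{where }\ \dot G_\beta=\partial_{\beta'}G_{\beta,\beta'}\big|_{\beta'=\beta}.
$$

**Assumption 5 (Schedule generator).** We have $\beta_t=\varphi(t/T)$ for a fixed $C^1$ function $\varphi$ on $[0,1]$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\dot\varphi>0$.

Assumptions 2–5 are implied by Assumptions 5–8 of Syed et al., respectively. We have dropped their spaces $\mathcal F_2$ and $\mathcal F_3$, the higher derivatives of expectations, the third derivatives of $G$ and the second derivative of $\varphi$.

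Assumption 2 allows the measure to vary in the dominated convergence theorem. The following is a case of a standard result (Royden, 1968, Chapter 11; Serfozo, 1982), and Appendix B.1 gives its short proof.

**Lemma 1.** *Suppose Assumption 2 holds and $\theta_k\to\theta$ in $[0,1]^2$. If measurable functions $f_k$ converge pointwise to $f$, and $|f_k|\le F$ for some $F\in\mathcal F_0$, then $\mathbb E_{\theta_k}[f_k]\to\mathbb E_\theta[f]$.*

### 4.2 Asymptotic variance and the global barrier

The *kinetic energy*, the cumulative barrier and the *global barrier* are

$$
E(\varphi)=\int_0^1\delta(\varphi(u))\dot\varphi(u)^2\,\mathrm du,\qquad \ell(\beta)=\int_0^\beta\sqrt{\delta(b)}\,\mathrm db,\qquad \Lambda=\ell(1).
$$

When $t/T\to u$, the function $T(G_{\beta_{t-1},\beta_t}-1)$ tends to $\dot\varphi(u)\dot G_{\varphi(u)}$. By Lemma 1, its variance $T^2v_t$ tends to the integrand of $E(\varphi)$. Averaging over $t$ gives the first part of the theorem, which is proved in Appendix B.2.

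**Theorem 1.** *Suppose Assumptions 1–5 hold, and fix $N\ge1$.*

*(a) Uniformly over admissible resampling times,*

$$
\lim_{T\to\infty}T\operatorname{Var}\left[\frac{\hat Z}{Z}\right]=\frac{E(\varphi)}{N}.
$$

*(b) The function $\varphi^*(u)=\ell^{-1}(\Lambda u)$ is twice differentiable, with $\varphi^*(0)=0$, $\varphi^*(1)=1$ and $\dot\varphi^*>0$. Moreover, $E(\varphi)\ge\Lambda^2$, with equality if and only if $\varphi=\varphi^*$.*

*(c) The second derivative of $\varphi^*$ is continuous.*

Parts (a) and (b) give the conclusions of Theorem 3 of Syed et al., for a larger class of generators and resampling times. Part (c) confirms that the minimiser belongs to their smaller class of $C^2$ generators.

## References

Chehab, O., Hyvärinen, A. and Risteski, A. (2023) Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. *Advances in Neural Information Processing Systems*, **36**.

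Del Moral, P. (2004) *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A. and Jasra, A. (2006) Sequential Monte Carlo samplers. *J. R. Statist. Soc. B*, **68**, 411–436.

Gelman, A. and Meng, X.-L. (1998) Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.*, **13**, 163–185.

Grosse, R. B., Maddison, C. J. and Salakhutdinov, R. (2013) Annealing between distributions by averaging moments. *Advances in Neural Information Processing Systems*, **26**.

Kiwaki, T. (2015) Variational optimization of annealing schedules. arXiv:1502.05313.

Neal, R. M. (2001) Annealed importance sampling. *Statist. Comput.*, **11**, 125–139.

Patel, A. R., Campbell, T. and Bouchard-Côté, A. (2026) Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

Polyanskiy, Y. and Wu, Y. (2025) *Information Theory: From Coding to Learning*. Cambridge University Press.

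Royden, H. L. (1968) *Real Analysis*, 2nd edn. Macmillan.

Saks, S. (1933) Addition to the note on some functionals. *Trans. Amer. Math. Soc.*, **35**, 965–970.

Serfozo, R. (1982) Convergence of Lebesgue integrals with varying measures. *Sankhyā A*, **44**, 380–402.

Syed, S., Bouchard-Côté, A., Chern, K. and Doucet, A. (2024) Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057. Statement numbers refer to the revised version.

Whiteley, N., Lee, A. and Heine, K. (2016) On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, **22**, 494–529.

## Appendix A. Supplement for Section 3

### A.1 Proof of Proposition 1

Start with masses $\omega^n_0=1/N$. At step $t$, form the $N$ products $\omega^n_{t-1}G^n_t$. If $t$ is a resampling time, replace each product by the average of all $N$. Call the results $\omega^n_t$. By admissibility, they depend only on the weights up to time $t$.

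By induction on $r$, the total mass $Y_t=\sum_n\omega^n_t$ at time $\tau_r$ is the product of the first $r$ factors in (1). Hence $Y_T=\hat Z/Z$. Since averaging preserves sums,

$$
Y_t=1+\sum_{s=1}^t\sum_{n=1}^N\omega^n_{s-1}(G^n_s-1). \tag{3}
$$

Let $q_t=\mathbb E\sum_n(\omega^n_t)^2$. Averaging cannot increase a sum of squares, and $G^n_t$ is independent of $\omega^n_{t-1}$. Therefore $q_t\le(1+v_t)q_{t-1}$, and $q_0=1/N$ gives $q_t\le e^{S_T}/N$.

The terms of the double sum in (3) are thus square integrable and centred. They are also orthogonal: in the product of two distinct terms, a factor $G^n_s-1$ with the latest time index is centred and independent of the other factors. Consequently,

$$
\mathbb E[Y_t]=1,\qquad \operatorname{Var}[Y_T]=\sum_{t=1}^Tv_t\,q_{t-1}.
$$

Finally, the Cauchy–Schwarz inequality gives $q_t\ge\mathbb E[Y_t^2]/N\ge1/N$. Substituting the two bounds on $q_{t-1}$ proves (2). ∎

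### A.2 A remark on the independence assumption

For deterministic times, (2) also follows from just the independence used by Syed et al. Suppose the weights are independent within each inner product of (1), these products are independent over $n$, and the outer factors are independent over $r$. Multiplying second moments, as in their Theorem 1(a), gives

$$
\operatorname{Var}[\hat Z/Z]=\prod_r(1+a_r/N)-1,\qquad a_r=\prod_{\tau_{r-1}<t\le\tau_r}(1+v_t)-1.
$$

Expanding the product shows that this is at least $\sum_ra_r/N\ge S_T/N$ and at most $(\prod_r(1+a_r)-1)/N\le S_Te^{S_T}/N$. Assumption 1 enters Theorem 1 only through (2).

Independence within each row and each column of the array $(G^n_t)$ would not by itself determine the variance of (1). For example, take $N=2$ and $R=1$, and let the second row be a cyclic shift of an i.i.d. first row. The two products then coincide, and the factor $1/N$ is lost.

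## Appendix B. Supplement for Section 4

### B.1 Proof of Lemma 1

Put $h_m=\sup_{k\ge m}|f_k-f|$. Both $f$ and $h_m$ are dominated by $2F$, so they belong to $\mathcal F_0$. For $k\ge m$,

$$
\big|\mathbb E_{\theta_k}[f_k]-\mathbb E_\theta[f]\big|\le\mathbb E_{\theta_k}[h_m]+\big|\mathbb E_{\theta_k}[f]-\mathbb E_\theta[f]\big|.
$$

By Assumption 2, the right side tends to $\mathbb E_\theta[h_m]$ as $k\to\infty$. This tends to zero as $m\to\infty$, by ordinary dominated convergence. ∎

### B.2 Proof of Theorem 1

Write $\mu_\beta=\pi_\beta\otimes M_{\beta,\beta}$.

**Part (a): the limit.** Fix $u\in[0,1]$ and set

$$
t=t(u)=\max\{1,\lceil Tu\rceil\},\qquad f_T=T\,(G_{\beta_{t-1},\beta_t}-1).
$$

For each $(x,x')$, the function $w\mapsto G_{\beta_{t-1},\varphi(w)}(x,x')$ equals one at $w=(t-1)/T$. The mean value theorem gives a point $w\in[(t-1)/T,t/T]$ with

$$
f_T(x,x')=\dot\varphi(w)\,\partial_{\beta'}G_{\beta_{t-1},\varphi(w)}(x,x').
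$$

Since $|w-u|\le1/T$, it follows that

$$
f_T\to\dot\varphi(u)\dot G_{\varphi(u)}\ \text{ pointwise},\qquad |f_T|\le F:=\|\dot\varphi\|_\infty\bar G\,\bar U_1.
$$

Assumption 3 gives $F^2\in\mathcal F_0$, and then $F\le1+F^2$ gives $F\in\mathcal F_0$. Applying Lemma 1 to $f_T$ and to $f_T^2$ yields

$$
0=\mathbb E_{\beta_{t-1},\beta_t}[f_T]\ \longrightarrow\ \dot\varphi(u)\,\mu_{\varphi(u)}[\dot G_{\varphi(u)}], \tag{4}
$$

$$
T^2v_{t(u)}=\operatorname{Var}_{\beta_{t-1},\beta_t}[f_T]\ \longrightarrow\ \delta(\varphi(u))\,\dot\varphi(u)^2. \tag{5}
$$

The left side of (5) is at most $\sup_{\beta,\beta'}\mathbb E_{\beta,\beta'}[F^2]$, which is finite by continuity on $[0,1]^2$. By bounded convergence,

$$
TS_T=\int_0^1T^2v_{t(u)}\,\mathrm du\ \longrightarrow\ E(\varphi).
$$

In particular $S_T\to0$, so both bounds in (2), multiplied by $T$, tend to $E(\varphi)/N$. Neither bound depends on the resampling times, which proves (a).

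**Part (b): the optimal schedule.** We first show that $\delta$ is differentiable. Since $\dot\varphi>0$ and $\varphi$ is onto, (4) gives $\mu_\beta[\dot G_\beta]=0$ for all $\beta$. Thus $\delta(\beta)=\mu_\beta[s_\beta]$, where $s_\beta=\dot G_\beta^2$.

Because $G_{\beta,\beta}=1$, we have $\dot G_\beta=\partial_{\beta'}\log G_{\beta,\beta'}|_{\beta'=\beta}$. So $s_\beta$ is pointwise $C^1$ in $\beta$, with

$$
0\le s_\beta\le\bar U_1^2\in\mathcal F_1,\qquad|\dot s_\beta|\le4\bar U_1\bar U_2\in\mathcal F_0.
$$

Let $\dot\mu_\beta$ be the sum of the two signed measures of Assumption 2 at $(\beta,\beta)$, so that $\dot\mu_\beta[f]=\frac{\mathrm d}{\mathrm d\beta}\mu_\beta[f]$ for fixed $f\in\mathcal F_1$. As $b\to\beta$,

$$
\frac{\delta(b)-\delta(\beta)}{b-\beta}=\mu_b\!\left[\frac{s_b-s_\beta}{b-\beta}\right]+\frac{\mu_b[s_\beta]-\mu_\beta[s_\beta]}{b-\beta}\ \longrightarrow\ \mu_\beta[\dot s_\beta]+\dot\mu_\beta[s_\beta]. \tag{6}
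$$

The first term converges by Lemma 1, with dominating function $4\bar U_1\bar U_2$. The second converges because $s_\beta\in\mathcal F_1$.

Hence $\sqrt\delta$ is positive and differentiable, and $\ell$ is a $C^1$ bijection from $[0,1]$ to $[0,\Lambda]$ with positive derivative. It follows that $\varphi^*(0)=0$, $\varphi^*(1)=1$ and

$$
\dot\varphi^*=\Lambda\big/\sqrt{\delta\circ\varphi^*}. \tag{7}
$$

The right side is positive and differentiable, so $\varphi^*$ is a twice differentiable generator.

For any generator $\varphi$, the function $\psi=\ell\circ\varphi$ satisfies $\int_0^1\dot\psi=\Lambda$ and $\int_0^1\dot\psi^2=E(\varphi)$. Therefore

$$
E(\varphi)-\Lambda^2=\int_0^1\big(\dot\psi(u)-\Lambda\big)^2\,\mathrm du\ \ge 0.
$$

Since $\psi(0)=0$, equality holds exactly when $\psi(u)=\Lambda u$ for all $u$, that is, when $\varphi=\varphi^*$.

**Part (c): continuity of the second derivative.** By (7), it suffices to show that the limit in (6) is continuous in $\beta$. Its first term is continuous by Lemma 1. For the second, let $b_k\to\beta$ and put

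$$
H=1+\bar U_1^2\in\mathcal F_1,\qquad e_k=\frac{s_{b_k}-s_\beta}{H},\qquad \nu_k[h]=(\dot\mu_{b_k}-\dot\mu_\beta)[Hh].
$$

Then $|e_k|\le1$ and $e_k\to0$ pointwise. By Assumption 2, the $\nu_k$ are finite signed measures with $\nu_k[h]\to0$ for every bounded measurable $h$. In the identity

$$
\dot\mu_{b_k}[s_{b_k}]-\dot\mu_\beta[s_\beta]=\nu_k[s_\beta/H]+\dot\mu_\beta[He_k]+\nu_k[e_k],
$$

the first term on the right therefore tends to zero. So does the second, by dominated convergence.

For the third we use the Baire category argument of Saks (1933). Define the finite measure $\rho=\sum_k2^{-k}|\nu_k|/(1+|\nu_k|[1])$. The set $K=\{h\in L^1(\rho):|h|\le1\}$ is a complete metric space on which each $\nu_k$ is continuous. Given $\epsilon>0$, the closed sets

$$
K_m=\{h\in K:\ |\nu_k[h]|\le\epsilon\text{ for all }k\ge m\}
$$

cover $K$. By Baire's theorem, some $K_m$ contains a neighbourhood in $K$ of some point $h$.

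The functions $h_k=(1-|e_k|)h$ and $h_k+e_k$ lie in $K$, and both converge to $h$ in $L^1(\rho)$ by bounded convergence. For all large $k\ge m$, both therefore lie in $K_m$, and

$$
|\nu_k[e_k]|\le|\nu_k[h_k+e_k]|+|\nu_k[h_k]|\le2\epsilon.
$$

Thus $\nu_k[e_k]\to0$, which completes the proof. ∎
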